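\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\KL}{\mathrm{KL}}

\title{From Descent to Recovery: Global Convergence of Witness Post-Training with Standardized and Clipped Advantages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A generator of single-cell responses can be post-trained by rewarding each cell with the witness of the energy distance. Wu et al.\ proved that the policy gradient of the exact witness is a descent direction. However, training uses an estimated witness that is standardized within small groups and then clipped. We first show that this advantage can point uphill, then prove that function-space post-training with it nevertheless converges globally. For every group size of at least two and every clipping threshold, one schedule with growing reference batches and a vanishing reference term takes a full-support generator to any target, provided both have finite first moments. The last iterate is within $O(n^{-1/3}\log^2(2\Lambda n))$ of any comparator whose density ratio to the pretrained model is at most $\Lambda$, with a dimension-free constant. For empirical targets and generators without a control input, a tuned step gives the rate $1/n$ up to logarithms. Finally, a half-space version of the witness restores an exact policy-gradient identity in the presence of sampling, standardization, and clipping.
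\end{abstract}

\section{Introduction}

Cells that receive the same perturbation do not all respond in the same way, so a perturbation model has to predict a \textbf{population}. Reinforcement learning, in contrast, assigns rewards to \textbf{individual samples}. PerturbCellRL~\cite{wu} connects the two through the energy witness. Its main theorem (\cite[Proposition~2]{wu}) states that the policy gradient of this reward equals $-\frac12$ times the gradient of the energy distance.

However, a descent direction does not tell us where training ends. Convergence is proved in~\cite{wu} only for a one-parameter Gaussian example with exact gradients. The training signal also differs from the reward in that theorem: the witness is estimated from samples, standardized within a group of rollouts, and clipped.

These operations break the usual convexity argument. Under multiplicative updates, $\KL(P\,\|\,Q)$ falls at a rate equal to the mean centered advantage of the target $P$. For the raw witness, this mean is the energy distance. After standardization and clipping the identity is lost, because a large gain on a few cells can be outvoted by small losses on many.

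We therefore use a different argument. Whenever the objective stalls, the reward is nearly constant within groups. We show that this forces the whole reward function to change slowly, including where the generator has almost no mass. A cell whose reward stays well above that of a typical group then keeps a nearly maximal advantage, and its density grows geometrically. A small reference term bounds the starting density from below, so such growth can last only a logarithmic time. Hence the objective can stall only near its global minimum.

In summary, we strengthen the descent guarantee of~\cite{wu} to last-iterate global convergence with explicit rates (Theorem~\ref{thm:main} and Corollary~\ref{cor:all}). The result is in function space and uses the finite-sample, standardized, clipped advantage. We also show that the gradient identity fails for this advantage (Proposition~\ref{prop:fail}) and give a witness for which it holds (Proposition~\ref{prop:half}).

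\section{Related Work}

\paragraph{Witness rewards and group-relative advantages.}
The closest work is~\cite{wu}, whose identity builds on~\cite{bellemare}. Appendix~H of~\cite{wu} studies the DiffusionNFT update~\cite{nft} with the group standardization of GRPO~\cite{grpo}. It expands the energy distance along one functional step. For the exact witness, it also bounds the distance at stationary points by a quantity linear in a coverage constant. Its sign guarantee for an estimated, standardized witness assumes symmetric errors. We control the entire trajectory, allow asymmetric errors, and pay only logarithmically for coverage. Gao et al.~\cite{gao} identify a bias that arises when a reward depends on the other members of its group. The bias in Proposition~\ref{prop:fail} has another cause, since our witness estimate is unbiased and independent of the group. Proposition~\ref{prop:half} uses the observation of Davis and Recht~\cite{davis} that group advantages with binary rewards ascend a transform of the success probability.

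\paragraph{Optimization over distributions.}
Entropic mirror descent minimizes smooth convex functionals of a measure at rate $O(\log n/n)$~\cite{chizat}, and we borrow from that work the comparison with a smoothed target. Flow Density Control~\cite{fdc} applies mirror descent to flow models. Convergence is also known for KL-regularized concave objectives~\cite{takakura} and for reverse-KL fine-tuning~\cite{newton}. To our knowledge, these analyses do not cover advantages that are standardized and clipped within a finite group. Our recursion is an imitative dynamic with mutation in a potential game. Global convergence of imitative dynamics is known for finitely many strategies~\cite{zino}, and Cheung~\cite{cheung} develops them on continuous spaces. Keeping a small weight on every alternative, so that it can regrow in logarithmic time, is the fixed-share idea of Herbster and Warmuth~\cite{share}.

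\section{Method}

\subsection{Problem Setup and Motivation}

\paragraph{Problem setup.}
Fix a perturbation with target population $P$, and let $P_0$ be the law of the control cell $u$. A generator $\pi(\cdot\mid u)$ produces the population $Q=\int\pi(\cdot\mid u)P_0(\mathrm du)$. The pretrained generator is $\pi_0$, with population $Q_0$. For a measurable feature map $\phi$ into $\R^d$, put $d_\phi(x,y)=\|\phi(x)-\phi(y)\|_2$. The energy distance and its witness are
\[
D(Q,P)=2\E_{Q\otimes P}d_\phi-\E_{Q\otimes Q}d_\phi-\E_{P\otimes P}d_\phi,
\qquad
w_{Q,P}(x)=\int d_\phi(x,y)\,(Q-P)(\mathrm dy).
\]
We allow an additional bounded measurable single-cell reward $b$ and minimize
\[
J(Q)=D(Q,P)-2\E_Qb .
\]
Pure distributional alignment is the case $b=0$. We assume that $P$ and $Q_0$ have finite first feature moments. Multiplying $\phi$ and $b$ by a common positive constant does not change the advantage defined below, so we choose units in which
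\[
\E_P\|\phi\|_2\le1,\qquad \E_{Q_0}\|\phi\|_2\le1,\qquad |b|\le1 .
\]

A \emph{group} consists of a control $u\sim P_0$ and $m\ge2$ independent rollouts $X_1,\dots,X_m\sim\pi(\cdot\mid u)$. Let $\widehat Q$ be the empirical law of the cells in $N$ further independent groups. Let $\widehat P$ be either $P$ itself or the empirical law of at least $N$ fresh independent draws from $P$. The group is scored with $\hat r=w_{\widehat Q,\widehat P}+b$. Given a clipping threshold $\tau>0$, the first rollout has advantage
\begin{equation}\label{eq:adv}
\widetilde A=a\big(\hat r(X_1);\hat r(X_2),\dots,\hat r(X_m)\big),
\qquad
a(t_1;t_2,\dots,t_m)=\frac1\tau\operatorname{clip}\Big(\frac{t_1-\operatorname{mean}(t)}{\operatorname{std}(t)},-\tau,\tau\Big).
\end{equation}
The variance uses divisor $m$, and $a=0$ if all entries agree. For $b=0$ this is the witness advantage of~\cite{wu}, whose main experiments take $m=8$ and $\tau=2$. Throughout, $c$ and $C$ denote positive constants that depend only on $(m,\tau)$ and may change from line to line.

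\paragraph{Motivation.}
The estimate $\hat r$ is unbiased. Even so, the advantage built from it can destroy a perfect generator.

\begin{proposition}[Failure of descent]\label{prop:fail}
Let $b=0$ and $\widehat P=P$. For all $m$, $\tau$, and $N$, there are an empirical target $P$ and a smooth family of generators $(Q_\theta)_{0<\theta<1}$ without control input, with $Q_{2/3}=P$, such that
\[
\E\big[\widetilde A\,\partial_\theta\log Q_\theta(X_1)\big]\cdot\partial_\theta D(Q_\theta,P)>0
\qquad\text{for all }\theta\in(\tfrac23,1).
\]
Moreover, the update~\eqref{eq:update} below, started at $Q_0=P$ with any $0<\eta\le c$ and $0\le\lambda\le\eta^2$, satisfies $\liminf_n D(Q_n,P)\ge c/N$.
\end{proposition}

A convergence theorem for this advantage therefore cannot rely on monotone descent, and exact recovery in general requires $N\to\infty$. The example is constructed in Appendix~\ref{app:fail}.

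\subsection{RL Post-Training}

At iteration $n$ we sample from $\pi_n$, with population $Q_n$, and compute~\eqref{eq:adv} using $N_n$ reference groups. For an endpoint $X$, define the flow-matching residual
\[
\mathcal R_v(X)=\big\|v\big((1-t)x_0+tX,t\mid u\big)-(X-x_0)\big\|_2^2,
\]
where $x_0\sim\mathcal N(0,I)$ and $t\sim\mathcal U[0,1]$ are drawn independently. Given a step size $\eta$ and a reference weight $\lambda$, the next velocity field minimizes
\begin{equation}\label{eq:loss}
\E\big[(1+\eta\widetilde A)\,\mathcal R_v(X_1)\big]+\lambda\,\E\big[\mathcal R_v(X^{\rm ref})\big],
\qquad X^{\rm ref}\sim\pi_0(\cdot\mid u).
\end{equation}
Write $A_n(u,x)=\E[\widetilde A\mid u,X_1=x]$ and $\pi_n[F]=\int F(u,x)\,\pi_n(\mathrm dx\mid u)$. For each $u$, the loss~\eqref{eq:loss} is a multiple of the ordinary flow-matching loss~\cite{lipman} for the law
\begin{equation}\label{eq:update}
\pi_{n+1}=\frac{(1+\eta A_n)\,\pi_n+\lambda\,\pi_0}{Z_n},
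\qquad Z_n=1+\eta\,\pi_n[A_n]+\lambda .
\end{equation}
This is the usual reward-weighted regression argument~\cite{fan,nft}. We work in function space, with exact regression and exact sampling. Our convergence results are thus statements about the recursion~\eqref{eq:update}.

\paragraph{Relation to the NFT step.}
Let $x_t=(1-t)x_0+tX_1$, and let $v_n$ be the flow-matching velocity of $\pi_n$. The functional NFT step of~\cite{wu} is $v_n+\eta\Delta$, where $\Delta=\E[\widetilde A\,(X_1-x_0-v_n)\mid x_t,t,u]$. For $\lambda=0$, the minimizer of~\eqref{eq:loss} is
\[
v_n+\frac{\eta\,\Delta}{1+\eta\,\E[\widetilde A\mid x_t,t,u]} ,
\]
so the two steps agree to first order in $\eta$. The reference terms differ: ours is evaluated on samples of the pretrained model, whereas that of~\cite{wu} is evaluated on current samples.

\subsection{Global Population Alignment}

We say that the witness has \emph{accuracy} $\sigma$ if, at every iteration,
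\begin{equation}\label{eq:acc}
\max\{1,\E_{Q_n}\|\phi\|_2\}\le\sigma\sqrt{N_n}.
\end{equation}
The exact witness has $\sigma=0$ by convention. If $\|\phi\|_2\le1$, then~\eqref{eq:acc} just says $N_n\ge\sigma^{-2}$. A population $R$ is \emph{$\Lambda$-covered} if $\E_R\|\phi\|_2\le2$ and $R=\int\rho(\cdot\mid u)P_0(\mathrm du)$ for a generator with $\rho(\cdot\mid u)\le\Lambda\,\pi_0(\cdot\mid u)$. The target itself need not be covered.

\begin{theorem}[Global convergence of witness post-training]\label{thm:main}
For every $m\ge2$ and $\tau>0$ there are $c,C>0$ with the following property. Let $0<\eta\le\frac12$, $0<\lambda\le\eta^2$, $\Lambda\ge1$, and $L=\log(\Lambda/\lambda)$. Suppose the witness has accuracy $\sigma$ and $L\sqrt{\eta+\sigma}\le c$. Then the iterates~\eqref{eq:update} satisfy the following for all $n\ge1$.
\begin{enumerate}
\item[(a)] For every $\Lambda$-covered population $R$,
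\[
J(Q_n)-J(R)\le C\Big(\frac{L^2}{\eta n}+L\sqrt{\eta+\sigma}\Big).
\]
\item[(b)] Suppose $b=0$, $\pi_0$ does not depend on $u$, and $P=\frac1M\sum_{i=1}^M\delta_{z_i}$, where $Q_0\{x:d_\phi(x,z_i)\le\eta\}\ge1/\Lambda$ for each $i$. Then
\[
D(Q_n,P)\le C\exp\Big(-\frac{c\,\eta n}{M^4L^2}\Big)+CM^4L^2(\eta+\sigma).
\]
\end{enumerate}
\end{theorem}

The dimension enters only through $\log\Lambda$. The reference weight enters only through $\log(1/\lambda)$, so it can be far smaller than the step size. A single schedule turns part~(a) into exact recovery.

\begin{corollary}[Recovery of every target]\label{cor:all}
Let $j_0$ be large enough in terms of $(m,\tau)$. For $j=j_0,j_0+1,\dots$ in turn, run $8^j$ iterations with $\eta=\sigma=4^{-j}$ and $\lambda=16^{-j}$, keeping $\pi_0$ as the reference. Then, for all $n\ge1$, all $\Lambda$, and all $\Lambda$-covered $R$,
\[
J(Q_n)\le J(R)+C\,n^{-1/3}\log^2(2\Lambda n).
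\]
If $b=0$ and the feature law of $P$ is supported within the support of the feature law of $\pi_0(\cdot\mid u)$ for almost every $u$, then $D(Q_n,P)\to0$.
\end{corollary}

For identity features, the support condition holds whenever the pretrained flow is a diffeomorphism applied to Gaussian noise. Every target with a finite first moment is then recovered, including singular ones.

Suppose in addition that $P$ has compact support and that the densities $\pi_0(\cdot\mid u)$ are bounded below near it, uniformly in $u$. Smoothing $P$ over balls of radius $1/n$ gives $D(R,P)=O(1/n)$ and $\log\Lambda=O(\log n)$, so $D(Q_n,P)=O(n^{-1/3}\log^2n)$. In the setting of part~(b), take $\lambda=\eta^2$ and let $\eta=\sigma$ be a large multiple of $n^{-1}\log^3n$. This gives $D(Q_n,P)=O(n^{-1}\log^5n)$, which matches the guarantee for exact mirror descent~\cite{chizat} up to logarithms. The implied constants in this paragraph depend on $P$ and $\pi_0$.

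\subsection{An Exact Identity via a Half-Space Witness}

The bias of Proposition~\ref{prop:fail} can also be removed by changing the reward. We use the classical representation of the energy distance by one-dimensional projections~\cite{szekely}. Suppose $\|\phi\|_2\le1$, $b=0$, and there is no control input. For each group, independently draw a uniform unit vector $e$, a uniform offset $o\in[-1,1]$, one real cell $Y\sim P$, and one generated cell $Y'\sim Q$. With $H=\{x:\langle e,\phi(x)\rangle>o\}$, compute~\eqref{eq:adv} from
\begin{equation}\label{eq:half}
\hat r(x)=\big(\mathbf 1_H(Y)-\mathbf 1_H(Y')\big)\mathbf 1_H(x).
\end{equation}

\begin{proposition}[Policy-gradient identity after standardization and clipping]\label{prop:half}
For the reward~\eqref{eq:half}, there is a functional $\Psi$ with $c\,D(Q,P)\le\sqrt d\,\Psi(Q)\le C\,D(Q,P)$ such that
\[
\E\big[\widetilde A\,\nabla_\theta\log q_\theta(X_1)\big]=-\nabla_\theta\Psi(Q_\theta).
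\]
This holds for all differentiable densities $q_\theta$ with fixed support for which derivatives and expectations commute. Moreover, for $\lambda=0$ and $0<\eta\le c$, the iterates~\eqref{eq:update} satisfy
\[
D(Q_n,P)\le C\inf_R\Big\{D(R,P)+\frac{\sqrt d\,\KL(R\,\|\,Q_0)}{\eta n}\Big\}.
\]
\end{proposition}

For bounded features, two reference cells per group and a constant step therefore suffice, with no reference term.

\section{Conclusion}

Standardization and clipping can turn an unbiased witness into an ascent direction, but they preserve two weaker properties. The advantage remains positively correlated with the estimated reward, and it remains large for cells that far outscore their group. We showed that these properties give global convergence once the sampling error vanishes and a small reference term keeps densities from becoming too small.

\paragraph{Limitations and future work.}
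Our convergence results concern the expected function-space update~\eqref{eq:update}. They do not cover gradient training of a finite network or the on-policy reference penalty of~\cite{wu}. The reward $b$ is added to the raw witness, whereas~\cite{wu} standardizes the witness first. We do not claim that the exponents, or the factor $M^4$, are optimal. Whether Theorem~\ref{thm:main} has an analogue with $\lambda=0$ remains open.

\appendix
\section*{Appendix Contents}
\noindent\textbf{\ref{app:adv}\quad What the Advantage Preserves.} Two inequalities for~\eqref{eq:adv}.\\
\textbf{\ref{app:main}\quad From Small Reward Spread to Global Optimality.} Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:all}.\\
\textbf{\ref{app:fail}\quad Ascent under a Finite-Sample Witness.} Proof of Proposition~\ref{prop:fail}.\\
\textbf{\ref{app:half}\quad The Half-Space Witness.} Proof of Proposition~\ref{prop:half}.

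\section{What the Advantage Preserves}\label{app:adv}

Let $t_*$ be the mean of $t_{2:m}=(t_2,\dots,t_m)$, and put $y=t_1-t_*$ and $v=\sum_{j\ge2}(t_j-t_*)^2$. The standardized value of $t_1$ is $(m-1)y/\sqrt{mv+(m-1)y^2}$, read as $0$ when $y=v=0$. We use three properties of $a$.
\begin{enumerate}
\item[(A1)] It is nondecreasing in $t_1$, symmetric in $t_{2:m}$, odd, and invariant under a common increasing affine map of its arguments.
\item[(A2)] Its maximum is $a_*=a(1;0,\dots,0)>0$, and it is continuous at $(1;0,\dots,0)$.
\item[(A3)] If $t'<t$ and $t_2,\dots,t_m\in[t',t]$, then $a(t;t_{2:m})-a(t';t_{2:m})\ge\alpha:=\min\{1,1/(m\tau)\}$.
\end{enumerate}
The first two follow from the formula. In (A3), we have $a(t;t_{2:m})\ge0\ge a(t';t_{2:m})$, and at least one of the two groups is nonconstant. The standardized values of a nonconstant group have mean $0$ and mean square $1$. If $z$ is the largest of them, all have modulus at most $(m-1)z$, so $z\ge1/m$. Likewise, the smallest is at most $-1/m$. This proves (A3).

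\begin{lemma}[Correlation and outlier gain]\label{lem:adv}
There is $c_0=c_0(m,\tau)\in(0,\frac15]$ with the following property. Let $T_1,\dots,T_m$ be i.i.d.\ and integrable, with $\mu=\E T_1$ and $s=\E|T_1-\mu|$. Put $h(t)=\E a(t;T_{2:m})-\E a(T_1;T_{2:m})$. Then, for all $t\in\R$ and $\vartheta>0$,
\[
\E[T_1h(T_1)]\ge c_0s,
\qquad
h(t)\ge c_0-\frac{|t-\mu-\vartheta|+s}{c_0\vartheta}.
\]
\end{lemma}

\begin{proof}
With a further independent copy $T_0$,
\[
2\E[T_1h(T_1)]=\E\big[(T_1-T_0)\big(a(T_1;T_{2:m})-a(T_0;T_{2:m})\big)\big].
\]
By exchangeability, we may average the integrand over all $m(m+1)$ choices of the distinguished ordered pair. Every term is nonnegative by (A1). By (A3), the two terms that pair a maximum with a minimum are each at least $\alpha(\max_iT_i-\min_iT_i)$. The expected range is at least $\E|T_1-T_0|\ge s$. Hence $\E[T_1h(T_1)]\ge\alpha s/(m(m+1))$.

By (A2), choose $\delta>0$ such that $a(1;t_{2:m})\ge a_*(1-\frac1{2m})$ whenever $\max_{j\ge2}|t_j|\le\delta$. Set
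\[
c_0=\min\Big\{\frac{\alpha}{m(m+1)},\ \frac{a_*}{2m},\ \frac{\delta}{4m},\ \frac15\Big\}.
\]
If $|t-\mu-\vartheta|>\vartheta/2$, the claimed lower bound for $h(t)$ is below $-2$ and holds trivially. Otherwise $t-\mu\ge\vartheta/2$. By Markov's inequality, $\max_{j\ge2}|T_j-\mu|\le\delta(t-\mu)$ outside an event of probability at most $2ms/(\delta\vartheta)$. Affine invariance then gives
\[
\E a(t;T_{2:m})\ge a_*\Big(1-\frac1{2m}\Big)-\frac{4ms}{\delta\vartheta}.
\]
Every group has a member with nonpositive advantage, so $\E a(T_1;T_{2:m})\le a_*(1-\frac1m)$. Subtracting completes the proof.
\end{proof}

\paragraph{Notation for the iterates.}
Write $|x|=\|\phi(x)\|_2$ and define
\[
k(x,y)=|x|+|y|-d_\phi(x,y)\in\big[0,\,2\min\{|x|,|y|\}\big],
\qquad k\mu(x)=\int k(x,y)\,\mu(\mathrm dy).
\]
The functions $w_{Q,P}$ and $k(P-Q)$ differ by a constant, which does not affect the advantage. We may therefore take the exact reward to be $r_n=k(P-Q_n)+b$ and its estimate to be $r_n+\xi_n$, where $\xi_n=k(\widehat P-P)-k(\widehat Q-Q_n)$. Define
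\[
g_n=r_n-\pi_n[r_n],\quad f_n=A_n-\pi_n[A_n],\quad s_n=\pi_n[|g_n|],\quad S_n=\E_{P_0}s_n,\quad \nu_n(x)=\E|\xi_n(x)|.
\]
Here $g_n$ and $f_n$ depend on $(u,x)$, and $s_n$ depends on $u$. The number $S_n$ is the spread of the reward within groups.

Each reference group contributes to $k\widehat Q(x)$ an independent average that lies in $[0,2|x|]$ and has mean $kQ_n(x)$. The real cells behave in the same way. Hence $\nu_n(x)\le|x|\sqrt{2/N_n}$, and~\eqref{eq:acc} gives, for every covered $R$,
\begin{equation}\label{eq:noise}
\int\nu_n\dd Q_n+\int\nu_n\dd R\le C\sigma .
\end{equation}

\begin{lemma}[Effect of estimation]\label{lem:noisy}
For almost every $u$, all $x$, and all $\vartheta>0$,
\begin{align}
\pi_n[g_nf_n]&\ge c_0s_n-4\pi_n[\nu_n],\label{eq:corr}\\
f_n&\ge c_0-\frac{|g_n-\vartheta|+s_n+\nu_n+3\pi_n[\nu_n]}{c_0\vartheta}.\label{eq:outlier}
\end{align}
\end{lemma}

\begin{proof}
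Condition on $u$ and on $\xi_n$, which is independent of the group. Apply Lemma~\ref{lem:adv} to $T_j=(r_n+\xi_n)(X_j)$. With $\epsilon=\pi_n[|\xi_n|]$, we have
\[
|s-s_n|\le2\epsilon,\qquad |(r_n+\xi_n)(x)-\mu-g_n(u,x)|\le|\xi_n(x)|+\epsilon .
\]
The function $\hat f=h\circ(r_n+\xi_n)$ is centered under $\pi_n$ and bounded by $2$. Thus $\pi_n[g_n\hat f]\ge c_0s-2\epsilon\ge c_0s_n-4\epsilon$, and
\[
\hat f\ge c_0-\frac{|g_n-\vartheta|+s_n+|\xi_n|+3\epsilon}{c_0\vartheta}.
\]
Averaging over $\xi_n$ turns $\hat f$ into $f_n$.
\end{proof}

\section{From Small Reward Spread to Global Optimality}\label{app:main}

\paragraph{Kernel identities.}
The kernel $\|y\|_2+\|y'\|_2-\|y-y'\|_2$ is positive semidefinite on every Euclidean space~\cite{sejdinovic}. Thus $\|\mu\|^2=\iint k\dd\mu\dd\mu$ defines a Hilbert seminorm on finite signed measures with finite first feature moment, and $D(Q,P)=\|Q-P\|^2$. Expanding the square gives, for every population $Q'$,
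\begin{equation}\label{eq:expand}
J(Q')=J(Q_n)-2\int r_n\dd(Q'-Q_n)+\|Q'-Q_n\|^2 .
\end{equation}
Because $k\ge0$, the inequality $|\mu|\le\mu'$ between measures implies $\|\mu\|\le\|\mu'\|$. Applying Cauchy--Schwarz against $\operatorname{sign}(k\mu)\,Q$, $\delta_x$, and $\delta_x-\delta_y$ yields
\begin{equation}\label{eq:cs}
\int|k\mu|\dd Q\le\|\mu\|\,\|Q\|,\qquad
|k\mu(x)|\le\|\mu\|\sqrt{2|x|},\qquad
|k\mu(x)-k\mu(y)|\le\|\mu\|\sqrt{2d_\phi(x,y)}.
\end{equation}
Also $\|Q\|^2\le2\E_Q|x|$, and $k(Q-Q')$ is $2$-Lipschitz for $d_\phi$ whenever $Q$ and $Q'$ are probability measures.

Part~(b) of the theorem needs one more inequality.

\begin{lemma}[Transfer to an empirical target]\label{lem:transfer}
Let $P=\frac1M\sum_i\delta_{z_i}$, and let $F$ equal $k\mu$ plus a constant. For every population $Q$ with finite first feature moment,
\[
\int|F|\dd P\le2M\int|F|\dd Q+6M^2\|\mu\|\,\|Q-P\| .
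\]
\end{lemma}

\begin{proof}
Fix $z=z_i$ and a number $h>8M^2\|Q-P\|^2$. Put
\[
\psi(x)=\frac{\sqrt{d_\phi(x,z)^2+h^2}-d_\phi(x,z)}{h}.
\]
Then $\psi(z)=1$ and $0\le\psi\le\min\{1,h/(2d_\phi(\cdot,z))\}$, so $\psi\sqrt{2d_\phi(\cdot,z)}\le\sqrt h$. Embed the features in $\R^{d+1}$ with last coordinate $0$, and add the point $z'=(\phi(z),h)$. Up to a constant, $h\psi=k(\delta_z-\delta_{z'})$, and $\|\delta_z-\delta_{z'}\|^2=2h$. Hence
\[
\int\psi\dd Q\ge\int\psi\dd P-\sqrt{2/h}\,\|Q-P\|\ge\frac1{2M}.
\]
Multiply $|F(z)|\le|F(x)|+\|\mu\|\sqrt{2d_\phi(x,z)}$ by $\psi(x)$ and integrate against $Q$. This gives $|F(z)|\le2M\big(\int|F|\dd Q+\|\mu\|\sqrt h\big)$. Let $h$ decrease to $8M^2\|Q-P\|^2$ and average over $i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a $\Lambda$-covered $R$ with generator $\rho$. Let $\Pi_n$ and $\Gamma$ be the joint laws of $(u,x)$ under $\pi_n$ and $\rho$. Write $J_n=J(Q_n)$ and
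\[
\zeta=\eta+\sigma,\qquad q=\lceil1/\eta\rceil,\qquad \ell=\Big\lceil\frac4{c_0}\log\frac{2\Lambda}{\lambda^2}\Big\rceil .
\]
Then $1\le q\eta\le2$, $1\le L\le\ell\le CL$, and $\frac12\le Z_n\le2$. The hypothesis lets us take $\ell\sqrt\zeta$ smaller than any given constant. In particular, we assume $\zeta\le c_0/8$. The density $p_n=\mathrm d\pi_n/\mathrm d\pi_0$ is bounded for each $n$, so $Q_n$ has a finite first feature moment. By~\eqref{eq:update}, $p_n\ge\lambda/2$.

Since $k\ge0$, we have $D(Q,P)\le\|Q\|^2+\|P\|^2$. Hence $J_0\le6$ and $J(R)\le8$, while $J\ge-2$ always. Call an index $n$ \emph{regular} if $J_n\le10$. For regular $n$, both $\|Q_n-P\|$ and $\|Q_n\|$ are at most $5$, so~\eqref{eq:cs} gives
\begin{equation}\label{eq:apriori}
\int|r_n|\dd Q_n+\int r_n^2\dd R+\int|g_n|\dd\Pi_0+S_n\le C .
\end{equation}
Step~4 shows that every index is regular.

\textbf{Step 1: The objective falls in proportion to the spread.}
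Let $n$ be regular. By~\eqref{eq:update},
\begin{equation}\label{eq:increment}
\pi_{n+1}-\pi_n=Z_n^{-1}\big(\eta f_n\pi_n+\lambda(\pi_0-\pi_n)\big).
\end{equation}
Using~\eqref{eq:corr}, \eqref{eq:noise}, and~\eqref{eq:apriori},
\[
\int r_n\dd(Q_{n+1}-Q_n)=\E_{P_0}\frac{\eta\,\pi_n[g_nf_n]+\lambda\,\pi_0[g_n]}{Z_n}\ge\frac{c_0}2\eta S_n-C\eta\sigma-C\lambda .
\]
Moreover $|Q_{n+1}-Q_n|\le C\eta(Q_n+Q_0)$, so $\|Q_{n+1}-Q_n\|^2\le C\eta^2$. Equation~\eqref{eq:expand} now gives
\begin{equation}\label{eq:step}
J_{n+1}\le J_n-c_0\eta S_n+C\eta\zeta .
\end{equation}

\textbf{Step 2: A small spread makes the reward change slowly.}
Let $i\le j\le i+2q$, with all indices from $i$ to $j$ regular. Iterating $\pi_{n+1}\le(1+4\eta)\pi_n+2\lambda\pi_0$ and using $q\lambda\le2\eta$ gives $\pi_j\le C(\pi_i+\eta\pi_0)$. Therefore
\begin{equation}\label{eq:old}
\int|g_i|\dd\Pi_j\le C(S_i+\eta).
\end{equation}
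We have $\int r_i\dd(Q_j-Q_i)=\int g_i\dd\Pi_j$, and~\eqref{eq:step} gives $J_j-J_i\le C\zeta$. Solving~\eqref{eq:expand} for its quadratic term yields
\begin{equation}\label{eq:slow}
\|Q_j-Q_i\|^2=J_j-J_i+2\int g_i\dd\Pi_j\le C(S_i+\zeta).
\end{equation}
Next, $r_j-r_i=k(Q_i-Q_j)$ and
\[
g_j-g_i=(r_j-r_i)-\pi_j[r_j-r_i]-\pi_j[g_i].
\]
The $u$-marginal of $\Gamma$ is $P_0$. By~\eqref{eq:cs}, \eqref{eq:old}, \eqref{eq:slow}, and $S_i\le C$,
\begin{equation}\label{eq:slowg}
\|g_j-g_i\|_{L^1(\Gamma)}\le\|Q_j-Q_i\|\big(\|R\|+\|Q_j\|\big)+C(S_i+\eta)\le C\sqrt{S_i+\zeta}.
\end{equation}

\textbf{Step 3: A slowly changing reward leaves little room for improvement.}
Let $W$ be a window of $\ell q$ consecutive regular indices, and let a bar denote the average over $n\in W$. Suppose that numbers $\omega_n\ge0$ satisfy
\begin{equation}\label{eq:omega}
\|g_i-g_j\|_{L^1(\Gamma)}\le\omega_i+\omega_j\qquad\text{for } i,j\in W,\ |i-j|\le2q .
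\end{equation}
We claim that
\begin{equation}\label{eq:window}
\overline J-J(R)\le C\big(\ell\,\overline\omega+\overline S+\zeta\big).
\end{equation}

Split $W$ into $\ell$ blocks of length $q$. Let $g^{(l)}$ and $\omega^{(l)}$ be the averages over block $l$. By~\eqref{eq:omega}, $g^{(l)}$ and $g^{(l+1)}$ are within $\omega^{(l)}+\omega^{(l+1)}$ of each other in $L^1(\Gamma)$. Hence every $g^{(l)}$ is within $2\ell\overline\omega$ of $\overline g$. Within block $l$, the mean distance from $g_n$ to $g^{(l)}$ is at most $2\omega^{(l)}$. Together with~\eqref{eq:noise}, this shows that the nonnegative function
\[
\mathcal E=\frac1{|W|}\sum_{n\in W}\big(|g_n-\overline g|+s_n+\nu_n+3\pi_n[\nu_n]\big)
\]
satisfies
\begin{equation}\label{eq:E}
\int\mathcal E\dd\Gamma\le(2\ell+2)\overline\omega+\overline S+C\sigma .
\end{equation}

Let $\mathcal B=\{(u,x):\overline g>2\mathcal E/c_0^2\}$. At a point of $\mathcal B$, apply~\eqref{eq:outlier} with $\vartheta=\overline g(u,x)>0$ and average over $W$. This gives $\overline f\ge c_0/2$. Since $y-y^2\le\log(1+y)\le y$ for $y\ge-\frac12$, the update satisfies
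\[
\log\frac{p_{n+1}}{p_n}\ge\log(1+\eta A_n)-\log Z_n\ge\eta f_n-2\eta^2 .
\]
Let $n'$ be the first index after $W$. The density is at least $\lambda/2$ at the start of $W$, so on $\mathcal B$,
\[
p_{n'}\ge\frac\lambda2\exp\Big(\ell q\eta\big(\tfrac{c_0}2-2\eta\big)\Big)\ge\frac\lambda2e^{c_0\ell/4}\ge\frac\Lambda\lambda .
\]
But $p_{n'}(u,\cdot)$ integrates to one under $\pi_0(\cdot\mid u)$. For almost every $u$, the section $\mathcal B_u$ therefore obeys $\rho(\mathcal B_u\mid u)\le\Lambda\pi_0(\mathcal B_u\mid u)\le\lambda$. By~\eqref{eq:apriori}, for $n\in W$,
\[
\int_{\mathcal B}|g_n|\dd\Gamma\le\sqrt\lambda\Big(\int r_n^2\dd R\Big)^{1/2}+\lambda\int|r_n|\dd Q_n\le C\eta .
\]
Outside $\mathcal B$ we have $\overline g\le2\mathcal E/c_0^2$. Thus $\int\overline g\dd\Gamma\le C\int\mathcal E\dd\Gamma+C\eta$. Finally, \eqref{eq:expand} with $Q'=R$ gives $J_n-J(R)\le2\int g_n\dd\Gamma$. Averaging over $W$ and using~\eqref{eq:E} proves~\eqref{eq:window}.

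\textbf{Step 4: Iterate over windows.}
Let $n_t=t\ell q$ and $y_t=J_{n_t}-J(R)$. We show by induction that $J_{n_t}\le9$. If this holds for $t$, then repeated use of~\eqref{eq:step} gives
\begin{equation}\label{eq:inside}
J_n\le J_{n_t}+C\ell\zeta\le10\qquad\text{for } n_t\le n\le n_{t+1}.
\end{equation}
So $W=\{n_t,\dots,n_{t+1}-1\}$ consists of regular indices. Summing~\eqref{eq:step} over $W$, and over its final segments, gives
\begin{equation}\label{eq:two}
J_{n_{t+1}}\le J_{n_t}-c_0\ell(\overline S+\zeta)+C\ell\zeta,
\qquad
J_{n_{t+1}}\le\overline J+C\ell\zeta .
\end{equation}
By~\eqref{eq:slowg}, we may take $\omega_n=C\sqrt{S_n+\zeta}$ in Step~3. Jensen's inequality, \eqref{eq:window}, and the second bound in~\eqref{eq:two} then give $y_{t+1}\le C\ell\sqrt{\overline S+\zeta}$. Insert this into the first bound. For a constant $\gamma\in(0,1]$ and a suitable $\epsilon=C\ell\sqrt\zeta\le1$, we obtain
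\[
y_{t+1}+\frac\gamma\ell\big((y_{t+1})_+^2-\epsilon^2\big)\le y_t .
\]
Hence $e_t=(y_t-\epsilon)_+$ satisfies $e_{t+1}+\frac\gamma\ell e_{t+1}^2\le e_t$. In particular $e_{t+1}\le e_0\le9$, and $J_{n_{t+1}}\le\max\{J_0,J(R)+\epsilon\}\le9$. This closes the induction.

Whenever $e_{t+1}>0$, the recursion gives $1/e_{t+1}\ge1/e_t+\gamma/(10\ell)$. Thus $e_t\le C\ell/(t+1)$. For $n_t\le n<n_{t+1}$ we have $t+1\ge\eta n/(2\ell)$, and~\eqref{eq:inside} yields
\[
J_n-J(R)\le e_t+\epsilon+C\ell\zeta\le C\Big(\frac{\ell^2}{\eta n}+\ell\sqrt\zeta\Big).
\]
This proves part~(a).

\textbf{Step 5: Empirical targets.}
In part~(b), no iterate depends on $u$, and $J_n=\|Q_n-P\|^2$. Take
\[
R=\frac1M\sum_{i=1}^MQ_0\big(\cdot\mid d_\phi(\cdot,z_i)\le\eta\big).
\]
This population is $\Lambda$-covered, so Steps~1--4 apply. It can be coupled to $P$ at distance at most $\eta$, so $J(R)=\int k(R-P)\dd(R-P)\le2\eta$.

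Let $i\le j\le i+2q$. The function $g_j-g_i$ equals $k(Q_i-Q_j)$ plus a constant, and it is $2$-Lipschitz. Apply Lemma~\ref{lem:transfer} with $Q=Q_j$, followed by~\eqref{eq:old} and~\eqref{eq:slow}:
\[
\|g_j-g_i\|_{L^1(R)}\le2\eta+CM(S_i+S_j+\eta)+CM^2\sqrt{(S_i+\zeta)J_j}.
\]
By the arithmetic--geometric mean inequality, \eqref{eq:omega} holds for each $\beta\in(0,1]$ with
\[
\omega_n=C\big(\beta^{-1}M^4(S_n+\zeta)+\beta J_n\big).
\]
Choose $\beta$ to be a small constant times $1/\ell$. The term in $\overline J$ on the right of~\eqref{eq:window} is then absorbed on the left, leaving $\overline J\le CM^4\ell^2(\overline S+\zeta)$. The two bounds in~\eqref{eq:two} now give
\[
\Big(1+\frac{c}{M^4\ell}\Big)J_{n_{t+1}}\le J_{n_t}+C\ell\zeta .
\]
Therefore $J_{n_t}\le6e^{-ct/(M^4\ell)}+CM^4\ell^2\zeta$. Part~(b) follows from~\eqref{eq:inside} and $t\ge\eta n/(2\ell)-1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:all}]
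By~\eqref{eq:step}, the total increase of $J$ during stage $j$ is at most $C8^j16^{-j}=C2^{-j}$, as long as the indices are regular. For large $j_0$, induction gives $J_n\le7$ for all $n$.

The preceding proof uses the starting iterate, as distinct from the reference $\pi_0$, only through $J\le7$ and a bounded density $p\ge\lambda/2$. Both hold at the start of every stage. With $L_j=\log(16^j\Lambda)$, part~(a) therefore gives
\[
J-J(R)\le CL_j^2\,2^{-j}
\]
at the end of stage $j$. If the smallness hypothesis fails, then $L_j2^{-j}\ge c$, and the same bound follows from $J-J(R)\le9$. During stage $j+1$, the objective increases by at most $C2^{-j}$, and $8^j\le n\le8^{j+2}$. This proves the first claim, after enlarging $C$ to cover the first stage.

For the second claim, fix $\epsilon\in(0,\frac13)$. Choose a finitely supported law $\sum_i\beta_i\delta_{y_i}$ within Wasserstein-1 distance $\epsilon$ of the feature law of $P$, with every $y_i$ in its support. Let $B_i=\{x:\|\phi(x)-y_i\|_2<\epsilon\}$ and
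\[
U_\Lambda=\{u:\min_i\pi_0(B_i\mid u)\ge1/\Lambda\}.
\]
The support condition gives $P_0(U_\Lambda)\to1$ as $\Lambda\to\infty$. Put $\rho(\cdot\mid u)=\sum_i\beta_i\,\pi_0(\cdot\mid u,B_i)$ on $U_\Lambda$, and $\rho=\pi_0$ elsewhere. Then $\rho\le\Lambda\pi_0$. By dominated convergence, for large $\Lambda$ the feature laws of $R$ and $P$ are within Wasserstein-1 distance $3\epsilon$. So $R$ is $\Lambda$-covered and $D(R,P)\le6\epsilon$. The first claim gives $\limsup_nD(Q_n,P)\le6\epsilon$, and $\epsilon$ was arbitrary.
\end{proof}

\begin{remark}[Inexact updates]
Suppose~\eqref{eq:update} uses, in place of $A_n$, any function with values in $[-1,1]$ that is uniformly within $c_0/4$ of it. Then $\pi_n[g_nf_n]$ changes by at most $c_0s_n/4$, and $f_n$ by at most $c_0/2$. Lemma~\ref{lem:noisy} still holds with $c_0/2$ in place of $c_0$. Theorem~\ref{thm:main} and Corollary~\ref{cor:all} therefore remain valid even if this error never vanishes.
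\end{remark}

\section{Ascent under a Finite-Sample Witness}\label{app:fail}

\begin{proof}[Proof of Proposition~\ref{prop:fail}]
\textbf{Construction.}
Let $B=\lceil8m^2N/\alpha\rceil$. Take $2B$ cells whose features are the coordinate vectors of $\R^{2B}$ divided by $\sqrt2$, so that distinct cells are at distance $1$. Split them into classes I and II of size $B$. Let $Q_\theta$ be uniform within each class, with mass $\theta$ on class~I. The target $P=Q_{2/3}$ is the empirical law of $3B$ cells, in which each cell of class~I appears twice. Then
\[
D(Q_\theta,P)=\frac2B\Big(\theta-\frac23\Big)^2,\qquad \hat r(x)=P(\{x\})-\widehat Q(\{x\}).
\]

\textbf{Class I is favored for every $\theta$.}
By symmetry, the expected advantage takes one value on each class, say $A_{\rm I}$ and $A_{\rm II}$. Given $X_1$, the probability that some rollout equals one of the $mN$ reference cells is at most $m^2N/B\le\alpha/8$. Outside this event, the rewards are $P(\{X_j\})$, an increasing affine function of the indicator of class~I. With that indicator as the reward, the two expected advantages would differ by at least $\alpha$, by (A3). The exceptional event changes each by at most $\alpha/4$. Hence
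\[
\E\big[\widetilde A\,\partial_\theta\log Q_\theta(X_1)\big]=A_{\rm I}-A_{\rm II}\ge\alpha/2 .
\]
This proves the first claim, because $\partial_\theta D(Q_\theta,P)>0$ for $\theta>\frac23$.

\textbf{The iterates leave the target.}
The update preserves the family, and~\eqref{eq:increment} becomes
\[
\theta_{n+1}-\theta_n=Z_n^{-1}\big[\eta\,\theta_n(1-\theta_n)(A_{\rm I}-A_{\rm II})+\lambda(\tfrac23-\theta_n)\big].
\]
Let $\eta\le\alpha/40$. For $\theta_n\in[\frac23,0.9]$, the bracket is at least $0.045\alpha\eta-\eta^2\ge0.02\alpha\eta$. For $\theta_n>0.9$, the decrease is at most $2\eta^2<0.1$. Thus $\theta_n\ge0.8$ for all large $n$, and then $D(Q_n,P)\ge1/(30B)\ge c/N$.
\end{proof}

\section{The Half-Space Witness}\label{app:half}

\begin{proof}[Proof of Proposition~\ref{prop:half}]
\textbf{Step 1: Compute the expected advantage.}
The half-space $H$ separates $x$ from $y$ with probability $\beta_d\,d_\phi(x,y)$, where $\beta_d=\frac12\E|e_1|$ is of order $d^{-1/2}$. Integrating $(\mathbf 1_H(x)-\mathbf 1_H(y))^2$ against $(Q-P)^{\otimes2}$ gives
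\[
V(Q):=\E_H\big(Q(H)-P(H)\big)^2=\tfrac12\beta_d\,D(Q,P).
\]
Let $\chi(p)=\E[a(1;T_{2:m})-a(0;T_{2:m})]$, where the $T_j$ are i.i.d.\ Bernoulli$(p)$. This is a polynomial, and $\alpha\le\chi\le2$ on $[0,1]$ by (A3). The factor $\mathbf 1_H(Y)-\mathbf 1_H(Y')$ lies in $\{-1,0,1\}$, so it can be pulled out of the odd function $a$. Given $H$, its mean is $P(H)-Q(H)$. The centered expected advantage is therefore
\[
f(x)=\E_H\big[(P(H)-Q(H))\,\chi(Q(H))\,(\mathbf 1_H(x)-Q(H))\big].
\]

\textbf{Step 2: Identify the objective.}
Define
\[
\Psi(Q)=\E_H\int_{P(H)}^{Q(H)}\big(p-P(H)\big)\chi(p)\dd p .
\]
The bounds on $\chi$ give $\frac\alpha2V\le\Psi\le V$. Moreover,
\[
\E\big[\widetilde A\,\nabla_\theta\log q_\theta(X_1)\big]
=\int f\,\nabla_\theta q_\theta
=\E_H\big[(P(H)-Q_\theta(H))\,\chi(Q_\theta(H))\,\nabla_\theta Q_\theta(H)\big]
=-\nabla_\theta\Psi(Q_\theta).
\]

\textbf{Step 3: Bound the last iterate.}
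For $\lambda=0$, the update is $Q_{n+1}=(1+\eta_nf_n)Q_n$, where $\eta_n=\eta/Z_n\in[\eta/2,2\eta]$. By Cauchy--Schwarz, $(Q_{n+1}(H)-Q_n(H))^2\le\eta_n^2\int f_n^2\dd Q_n$. Taylor's theorem, applied for each $H$, gives for small $\eta$
\[
\Psi(Q_{n+1})\le\Psi(Q_n)-(\eta_n-C\eta_n^2)\int f_n^2\dd Q_n\le\Psi(Q_n).
\]
Consequently $V(Q_n)\le\frac2\alpha V(Q_i)$ for all $i\le n$.

Now fix $R$ with $\KL(R\,\|\,Q_0)<\infty$. The formula for $f$ gives $f_i^2\le4V(Q_i)\le4$ and
\[
\int f_i\dd R\ge\alpha V(Q_i)-2\sqrt{V(Q_i)V(R)}\ge\frac\alpha2V(Q_i)-\frac2\alpha V(R).
\]
Using $\log(1+y)\ge y-y^2$ and taking $\eta\le\alpha/32$, we obtain
\[
\KL(R\,\|\,Q_{i+1})\le\KL(R\,\|\,Q_i)-\eta_i\Big(\frac\alpha4V(Q_i)-\frac2\alpha V(R)\Big).
\]
Summing over $i<n$ yields $V(Q_n)\le C\big(V(R)+\KL(R\,\|\,Q_0)/(\eta n)\big)$. Dividing by $\beta_d/2$ finishes the proof.
\end{proof}

\end{document}
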